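# Mean Field Variances and Gibbs Relaxation Times for Log-Concave Posteriors with Bilinear Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field variational Bayes (MFVB) is used where Gibbs sampling is expected to be slow, and moment propagation was proposed to restore the posterior variance that MFVB loses. We tie these two defects together, without asymptotics or strong convexity. Our main setting is a posterior on $\mathbb R^d$ proportional to a possibly degenerate Gaussian factor times a log-concave factor for each parameter block. For any scan probabilities, the relaxation time of the random scan Gibbs sampler then lies between that for the Gaussian with the same covariance and $1+\psi_d$ times that value. Here $\psi_d=O(\log d)$ is the Kannan–Lovász–Simonovits constant, and a factor of this kind is unavoidable. In the same setting, let $r_1\ge\dots\ge r_d$ be the principal ratios of posterior to MFVB standard deviations. The relaxation time in sweeps is at most $1+\psi_dr_1^2$, and at least a universal constant times the squared average of the $r_i$. For log-concave posteriors with two blocks and a bilinear interaction, we obtain a corresponding two-sided bound in terms of the fraction of missing information. Finally, for every log-concave posterior the average of the $1/r_i$ is bounded by a universal constant, while the worst-case overestimation of a single variance is of order $d^2$.

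**Keywords:** Variational Bayes, Moment Propagation, Gibbs Sampling, Spectral Gap, Log-Concavity.

## 1 Introduction

MFVB and the Gibbs sampler are built from the same full conditional distributions, and in conjugate models a sweep of either has a similar cost. MFVB is preferred when the sampler is expected to need many sweeps. The price is usually an understated posterior variance. Ormerod and Yu (2022) trace this loss to the law of total variance. Roughly, MFVB retains the conditional variance of a block and omits the variance of its conditional mean. Their moment propagation (MP) method estimates the omitted term and adds it back.

The same term measures the memory of the Gibbs sampler, as seen by linear functions of the parameters. This suggests that the choice between the two methods is less free than it appears. Can MFVB have accurate variances when the Gibbs sampler is slow? More generally, do the second moments that MP tries to recover determine the speed of the sampler?

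For Gaussian posteriors these questions are settled. The slowest mode of the sampler is linear (Amit, 1996; Roberts and Sahu, 1997), and Goplerud et al. (2025) relate the worst MFVB variance ratio to the rate of coordinate ascent. Outside the Gaussian case, the rate of a two-block sampler is a squared maximal correlation, which is a supremum over all nonlinear functions (Liu et al., 1994). Linear and Gaussian surrogates are nevertheless widely used to compare samplers. Examples are the fraction of missing information (Liu, 1994; van Dyk and Meng, 2001) and the pseudo-spectral gap (Chimisov et al., 2018). A slow linear function proves that a sampler is slow. The difficulty is to exclude slower nonlinear functions.

Existing upper bounds use other quantities. Ascolani et al. (2024) prove entropy contraction at a rate set by a worst-case condition number, which requires strong convexity, and Ascolani and Zanella (2025) develop this for probit regression. Goyal et al. (2025) assume an isoperimetric inequality instead, at the cost of polynomial factors in the dimension. When one of two blocks is a Gaussian perturbation of the other, the chain is the proximal sampler, whose rate Chen et al. (2022) bound by a Poincaré constant. On the variational side, even the direction of the error is not guaranteed (Turner et al., 2008; Odgers et al., 2026).

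We call a posterior *Gaussian coupled* if it is proportional to a possibly degenerate Gaussian factor times one log-concave factor for each block. This class contains probit regression with auxiliary variables, truncated multivariate normal distributions, and linear regression with known noise variance and independent log-concave priors. We prove four things.

1. For every Gaussian coupled posterior and all scan probabilities, the posterior covariance determines the relaxation time of the random scan Gibbs sampler within the factor $1+\psi_d=O(\log d)$.
2. For these posteriors the relaxation time lies between the average and the worst underestimation by MFVB, up to a universal constant on one side and $1+\psi_d$ on the other. In particular, if MFVB variances are accurate in every direction, then the Gibbs sampler relaxes in $O(\log d)$ sweeps.
3. For every log-concave posterior with two blocks and a bilinear interaction, the fraction of missing information for one block determines the relaxation time. The factor lost does not depend on the dimension of the other block.
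4. For every log-concave posterior, MFVB overestimates standard deviations by at most a universal constant on average. The worst case for a single variance is of order $d^2$.

The upper bounds use Hörmander's $L^2$ duality method, in the form developed for log-concave measures by Cordero-Erausquelin et al. (2004) and Barthe and Cordero-Erausquelin (2013). Kook and Vempala (2026) use a related duality for hit-and-run samplers. Our main step is to split a diffusion generator into its blocks and control the cross terms. The averaged bounds use the transport map of Knothe (1957) and the displacement convexity of McCann (1997), which Lacker et al. (2024) applied to mean field approximation.

Section 2 fixes notation and Section 3 states the main results. Sections 4 and 5 apply them to linear and probit regression. Section 6 shows what cannot be improved, and Section 7 discusses what remains open. Proofs are collected in the appendices.

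## 2 Variational inference and Gibbs sampling

Partition $\theta\in\mathbb R^d$ into blocks $\theta_k\in\mathbb R^{d_k}$, $k=1,\dots,K$. Write the posterior density as $\pi(\theta)\propto\exp\{-U(\theta)\}$. Unless stated otherwise it is *log-concave*: $U:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semicontinuous, and $0<\int e^{-U}<\infty$. The symbols $\mathbb E$ and $\mathbb V$ without subscripts refer to $\pi$, and $\Sigma=\mathbb V(\theta)$. We write $\operatorname{diag}(B_k)$ for the block diagonal matrix with blocks $B_k$.

The posterior is *Gaussian coupled* if

$$
U(\theta)=\tfrac12\theta^TQ\theta+\sum_{k=1}^Kf_k(\theta_k),\qquad Q\succeq0,\tag{1}
$$

with each $f_k$ convex and lower semicontinuous. The matrix $Q$ may be singular, and the $f_k$ may be nonsmooth or take the value $+\infty$.

For $K=2$ we also consider the weaker requirement that $U$ be convex and *bilinear*, meaning

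$$
U(\theta)=f_1(\theta_1)+f_2(\theta_2)-\theta_1^TA\theta_2.\tag{2}
$$

In both cases each full conditional belongs to a fixed natural exponential family.

### 2.1 Mean field variational Bayes

Let $q=\prod_kq_k$ be any minimizer of $\mathrm{KL}(q,\pi)$ over product distributions. A minimizer exists, because some product has finite divergence, sublevel sets of the divergence are weakly compact, and products form a weakly closed set. Its factors satisfy

$$
q_k(\theta_k)\propto\exp\{-\mathbb E_{q_{-k}}U(\theta)\},\tag{3}
$$

so $q$ is log-concave. Put $\Sigma_q=\mathbb V_q(\theta)$, and let $r_1^2\ge\dots\ge r_d^2$ be the eigenvalues of $\Sigma_q^{-1}\Sigma$, with $r_i>0$. Thus

$$
r_1^2=\max_{u\ne0}\frac{\mathbb V(u^T\theta)}{\mathbb V_q(u^T\theta)}
$$

is the worst factor by which MFVB underestimates a variance. Likewise $r_d^{-2}$ is the worst factor by which it overestimates one.

### 2.2 Relaxation times

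For positive weights $w=(w_1,\dots,w_K)$ define

$$
\mathcal E_w(\varphi)=\sum_{k=1}^Kw_k\,\mathbb E\{\mathbb V(\varphi\mid\theta_{-k})\},\qquad
\tau(w)=\sup_\varphi\frac{\mathbb V(\varphi)}{\mathcal E_w(\varphi)},
$$

where $\varphi$ ranges over nonconstant functions in $L^2(\pi)$. If the weights sum to one, $1/\tau(w)$ is the spectral gap of the Gibbs sampler that updates block $k$ with probability $w_k$. We omit the argument when every $w_k=1$. Then $\tau$ is the relaxation time of the uniform random scan, measured in sweeps of $K$ updates.

The law of total variance reads

$$
\Sigma_{kk}=W_k+\mathbb V\{\mathbb E(\theta_k\mid\theta_{-k})\},\qquad W_k=\mathbb E\{\mathbb V(\theta_k\mid\theta_{-k})\}.
$$

Two surrogates for $\tau(w)$ are

$$
\tau_L(w)=\lambda_{\max}\big[\operatorname{diag}(W_k^{-1}/w_k)\,\Sigma\big],\qquad
\tau_G(w)=\lambda_{\max}\big[\operatorname{diag}\{(\Sigma^{-1})_{kk}/w_k\}\,\Sigma\big].
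$$

The first is the supremum defining $\tau(w)$, restricted to linear functions. The second is the exact relaxation time for a Gaussian target with covariance $\Sigma$ (Amit, 1996; Chimisov et al., 2018).

For $K=2$, let $\rho$ be the $L^2$ convergence rate of the sampler that alternates between the blocks. It is the squared maximal correlation of $\theta_1$ and $\theta_2$ (Liu et al., 1994), so

$$
\frac1{1-\rho}=\sup_\varphi\frac{\mathbb V\{\varphi(\theta_1)\}}{\mathbb E[\mathbb V\{\varphi(\theta_1)\mid\theta_2\}]}.\tag{4}
$$

The fraction of missing information $\gamma$ for $\theta_1$ is defined by restricting (4) to linear functions. That is, $1/(1-\gamma)=\lambda_{\max}(W_1^{-1}\Sigma_{11})$.

### 2.3 Two constants from convex geometry

Let $\psi_m$ be the smallest number such that

$$
\mathbb V_\mu(\varphi)\le\psi_m\,\mathbb E_\mu(\nabla\varphi^TC\,\nabla\varphi)\tag{5}
$$

for all $\varphi\in C_c^\infty(\mathbb R^m)$ and every log-concave density $\mu$ on $\mathbb R^m$, where $C$ is the covariance of $\mu$. This is the Poincaré form of the constant of Kannan et al. (1995), who conjectured that it is bounded in $m$. Klartag (2023) proved $\psi_m=O\{\log(m+1)\}$. Any sharper bound can be substituted below.

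We also use the slicing theorem of Klartag and Lehec (2025). There is a universal constant $\mathcal L$ such that every such $\mu$ satisfies $\sup\mu\le\mathcal L^m(\det C)^{-1/2}$. The entropy $h(\mu)=-\mathbb E_\mu\log\mu$ therefore satisfies

$$
h(\mu)\ge\tfrac12\log\det C-m\log\mathcal L.\tag{6}
$$

See Bobkov and Madiman (2011) for this formulation. Put $c_0=\mathcal Le^{h_0}$, where $h_0$ is the entropy of the standard normal distribution on $\mathbb R$.

## 3 Main results

### 3.1 Moments determine the relaxation time

**Result 1** *Let $\pi$ be Gaussian coupled. For positive weights $w$ put $\kappa(w)=\lambda_{\max}[\operatorname{diag}(Q_{kk}/w_k)\,\Sigma]$ and $w_{\min}=\min_kw_k$. Then*

$$
\max\{\kappa(w),\,w_{\min}^{-1}\}\le\tau_G(w)\le\tau_L(w)\le\tau(w)\le w_{\min}^{-1}+\psi_d\,\kappa(w).\tag{7}
$$

*In particular, $\tau_G(w)\le\tau(w)\le(1+\psi_d)\,\tau_G(w)$.*

The proof is in Appendix B. Nothing is assumed about closeness to a Gaussian, and the comparison is uniform in the number of blocks and in the weights.

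Two practical consequences follow. First, minimizing $\tau_G(w)$ over scan probabilities, as Chimisov et al. (2018) propose, gives a sampler whose true spectral gap is within a factor $1+\psi_d$ of the best possible.

Second, linear functions suffice for assessing efficiency at stationarity. Suppose the weights sum to one, and let $t(\varphi)$ be the integrated autocorrelation time. The spectral theorem and Jensen's inequality give $2\mathbb V(\varphi)/\mathcal E_w(\varphi)\le1+t(\varphi)\le2\tau(w)$. Hence every nonconstant $\varphi\in L^2(\pi)$ satisfies

$$
1+t(\varphi)\le(1+\psi_d)\sup_{u\ne0}\{1+t(u^T\theta)\}.
$$

### 3.2 Mean field variances

**Result 2** *Let $q$ be an MFVB approximation for any partition.*

*(a) If $\pi$ is Gaussian coupled, then*

$$
\Big(\frac{2}{5c_0}\cdot\frac1d\sum_{i=1}^dr_i\Big)^2\le\tau\le1+\psi_d\,r_1^2.\tag{8}
$$

*(b) For every log-concave $\pi$,*

$$
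\frac1d\sum_{i=1}^d\frac1{r_i}\le2c_0.\tag{9}
$$

*In particular, $\Sigma_q\preceq4c_0^2d^2\,\Sigma$.*

*When all blocks are scalar, (9) and the first inequality in (8) also hold with the $r_i$ replaced by the marginal ratios $\mathrm{sd}(\theta_i)/\mathrm{sd}_q(\theta_i)$.*

The proof is in Appendix C. By the second inequality in (8), a slow Gibbs sampler forces MFVB to underestimate some variance by at least the factor $(\tau-1)/\psi_d$. Conversely, if $\tau$ is bounded, then (8), (9) and Markov's inequality show that any fixed proportion of the $r_i$ short of all of them lies between two constants that do not depend on $d$.

Part (b) is a form of the folk theorem on variance underestimation that holds for all log-concave posteriors.

### 3.3 Two sets of parameters

With two blocks, as in Ormerod and Yu (2022), the hypothesis can be weakened and only one of the dimensions matters.

**Result 3** *Let $\pi$ be log-concave and of the bilinear form (2). Then*

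$$
\frac1{1-\gamma}\le\frac1{1-\rho}\le1+\frac{\psi_{d_1}}{1-\gamma},\tag{10}
$$

*and*

$$
\frac1{1-\rho}\le1+\psi_{d_1}\lambda_{\max}\{\mathbb V_q(\theta_1)^{-1}\Sigma_{11}\}.\tag{11}
$$

*If $\pi$ is Gaussian coupled, then (10) also holds with $\gamma$ replaced by the squared first canonical correlation of $\theta_1$ and $\theta_2$.*

The proof is in Appendix D. If $\theta_2$ holds one latent variable per observation, the factor $\psi_{d_1}$ does not depend on the sample size.

## 4 Linear models

Let $y\mid\beta\sim N(X\beta,\sigma^2I_n)$ with $\sigma^2$ known, where $X$ has columns $X_1,\dots,X_p$. Give the coefficients independent log-concave priors, such as Laplace priors or priors restricted to intervals. With one block per coefficient, the posterior has the form (1) with $Q=X^TX/\sigma^2$. Result 1 gives

$$
\max(1,\kappa)\le\tau\le1+\psi_p\,\kappa,\qquad
\kappa=\sigma^{-2}\lambda_{\max}\big[\operatorname{diag}(\|X_j\|^2)\,\mathbb V(\beta\mid y)\big].
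$$

This holds for every design and every response. It includes the Bayesian lasso with $p>n$, where the posterior is not strongly log-concave and the worst-case condition number is infinite.

## 5 Probit regression

Following Ormerod and Yu (2022), let $Z$ have rows $(2y_i-1)x_i^T$, and let the prior be proportional to $\exp(-\beta^TD\beta/2)$. We allow any $D\succeq0$ for which the posterior is proper. With the auxiliary variables of Albert and Chib (1993),

$$
U(\beta,a)=\tfrac12\|a-Z\beta\|^2+\tfrac12\beta^TD\beta,\qquad a\in[0,\infty)^n.
$$

Put $S=(Z^TZ+D)^{-1}$. Both $\mathbb V(\beta\mid y,a)$ and the two-block MFVB covariance of $\beta$ equal $S$, whereas

$$
\mathbb V(\beta\mid y)=S+SZ^T\mathbb V(a\mid y)ZS.
$$

The last term is the correction that MP approximates. Its size relative to $S$ is $\Delta=\lambda_{\max}\{S^{1/2}Z^T\mathbb V(a\mid y)ZS^{1/2}\}$. Since $1/(1-\gamma)=1+\Delta$, inequality (10) gives the following.

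**Result 4** *For every design, response and $D\succeq0$ giving a proper posterior, the rate $\rho$ of the Albert–Chib sampler satisfies*

$$
1+\Delta\le\frac1{1-\rho}\le1+\psi_p(1+\Delta).
$$

Thus the worst factor by which MFVB underestimates a variance of $\beta$ is also the relaxation time of the sampler, within $1+\psi_p$ and uniformly in $n$. Because $\beta$ is conditionally Gaussian, this special case can also be derived from the proximal sampler bound of Chen et al. (2022). Results 1 to 3 require no conditionally Gaussian block.

## 6 Limits of the results

**Result 5**

*(a) The coefficient $\psi_{d_1}$ in (10) is the smallest possible. For $d=2m$, the supremum of $\tau/\tau_G$ over Gaussian coupled posteriors lies between $\psi_m$ and $1+\psi_{2m}$.*

*(b) For each $m$ there is a log-concave posterior with two blocks of dimension $m$ for which $\tau_G=\tau_L=1$ and $r_1^2\le3/2$, but $\tau\ge(m+2)/2$.*

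*(c) For $d\ge2$ and scalar blocks, the supremum of $\mathbb V_q(\theta_1)/\mathbb V(\theta_1)$ over log-concave posteriors lies between $d(d+1)/6$ and $4c_0^2d^2$.*

*(d) There are a constant $c>0$ and Gaussian coupled posteriors of arbitrarily large dimension with $\tau\le6$ and $r_1^2\ge cd$.*

The examples are given in Appendix E. By (a), a dimension-free comparison of $\tau$ with $\tau_G$ is equivalent to boundedness of $\psi_m$. By (b), some restriction on the interaction between blocks is necessary. By (c) and (d), neither average in Result 2 can be replaced by a maximum.

Log-concavity cannot be dropped either. Let $\theta_2=\pm1$ with equal probabilities and $\theta_1\mid\theta_2\sim N(b\theta_2,1)$, with $b>0$. The interaction is bilinear and $1/(1-\gamma)=1+b^2$. Taking $\varphi$ to be the sign function in (4) gives $1/(1-\rho)\ge1/\{4\Phi(-b)\}$.

## 7 Conclusion

For Gaussian coupled posteriors, second moments determine the relaxation time of the Gibbs sampler up to the Kannan–Lovász–Simonovits constant. In this class the cases where the sampler relaxes slowly are cases where MFVB needs a large variance correction. Any method that recovers the posterior covariance, as MP aims to do, also predicts the sampler's relaxation time.

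The results have definite limits. They concern relaxation times, so mixing from a poor starting distribution carries the usual additional factor. For more than two blocks they concern random scans. They do not address the convergence of the MP iteration itself. They also exclude unknown variance parameters, such as those in the linear and multivariate normal models of Ormerod and Yu (2022). Finding the moments that govern the sampler in general scale mixture models is a natural next problem.

## Appendix A: Standard results

We use three facts about log-concave functions.

**(F1)** If $G$ is convex and $0<\int e^{-G}<\infty$, then $G(x)\ge c\|x\|-c'$ for some $c>0$ and $c'$. Consequently log-concave densities have all moments and finite entropy. Also, the set of $\eta$ for which $\int e^{\eta^Tx-G(x)}dx$ is finite is open, for any convex $G$ whose domain has an interior.

**(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

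**(F3)** Let $\mu\propto e^{-G}$, where $G(x)-x^TBx/2$ is convex. If $B\succ0$, then $\mathbb V_\mu(\varphi)\le\mathbb E_\mu(\nabla\varphi^TB^{-1}\nabla\varphi)$ (Brascamp and Lieb, 1976). If only $B\succeq0$, the covariance $C$ of $\mu$ still satisfies $C^{-1}\succeq B$. To see this, add $\epsilon\|x\|^2/2$ to $G$, take $\varphi$ linear and let $\epsilon\downarrow0$.

For $M\succ0$, let $P_\mu(M)$ be the smallest $P$ such that $\mathbb V_\mu(\varphi)\le P\,\mathbb E_\mu(\nabla\varphi^TM\nabla\varphi)$ for all $\varphi\in C_c^\infty$. If $\mu$ is log-concave on $\mathbb R^m$ with covariance $C$, then (5) gives

$$
P_\mu(M)\le\psi_m\lambda_{\max}(M^{-1}C).\tag{12}
$$

The next lemma is the usual starting point of the $L^2$ method.

**Lemma 1** *Let $\mu\propto e^{-G}$ be a probability density with $G\in C^\infty(\mathbb R^m)$, and put $Lg=\operatorname{tr}(M\nabla^2g)-\nabla G^TM\nabla g$. Then $\{Lg:g\in C_c^\infty\}$ is dense among the centred functions in $L^2(\mu)$. For $g\in C_c^\infty$,*

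$$
\mathbb E_\mu(\nabla g^TM\nabla g)\le P_\mu(M)\,\mathbb E_\mu(Lg)^2.\tag{13}
$$

*Proof.* Suppose $v\in L^2(\mu)$ is orthogonal to every $Lg$. By elliptic regularity, $v$ is smooth and $Lv=0$. For $\chi\in C_c^\infty$, integration by parts gives

$$
\mathbb E_\mu\{\nabla(\chi v)^TM\nabla(\chi v)\}=\mathbb E_\mu(v^2\,\nabla\chi^TM\nabla\chi).
$$

Take cutoffs $\chi$ that equal one on growing balls and have gradients tending uniformly to zero. It follows that $v$ is constant, which proves density. For (13), the left side equals $-\mathbb E_\mu\{(g-\mathbb E_\mu g)Lg\}$. Apply the Cauchy–Schwarz inequality and the definition of $P_\mu(M)$. ∎

We also need a limiting argument.

**(F4)** Suppose $\pi_n\to\pi$ in total variation and $\varphi$ is bounded. Then $\mathbb V_{\pi_n}(\varphi)\to\mathbb V(\varphi)$, and

$$
\limsup_n\mathbb E_{\pi_n}\{\mathbb V_{\pi_n}(\varphi\mid\theta_{-k})\}\le\mathbb E\{\mathbb V(\varphi\mid\theta_{-k})\}.
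$$

Indeed, let $\bar\varphi$ be a bounded version of $\mathbb E(\varphi\mid\theta_{-k})$. The $n$th term is at most $\mathbb E_{\pi_n}(\varphi-\bar\varphi)^2$, which converges to the right side. Bounded functions are dense in $L^2$, so upper bounds on $\tau(w)$ or on (4) pass to the limit.

## Appendix B: Proof of Result 1

### B.1 Smooth posteriors

**Lemma 2** *Let $\pi$ have the form (1) with every $f_k\in C^\infty(\mathbb R^{d_k})$. Let $B_k\succ0$ satisfy $B_k\succeq Q_{kk}$, and put $M=\operatorname{diag}(w_kB_k^{-1})$. Then*

$$
\tau(w)\le w_{\min}^{-1}+P_\pi(M).
$$

*Proof.* For a smooth compactly supported vector field $a$, write $\delta a=\operatorname{div}a-\nabla U^Ta$. Two integrations by parts give

$$
\mathbb E(\delta a\;\delta b)=\mathbb E\sum_{i,l}(\partial_la_i)(\partial_ib_l)+\mathbb E(a^T\nabla^2U\,b).\tag{14}
$$

Fix $g\in C_c^\infty(\mathbb R^d)$ and put $u_k=B_k^{-1}\nabla_kg$. Let $L_kg=\delta a$, where $a$ equals $u_k$ in block $k$ and is zero elsewhere. Then $L=\sum_kw_kL_k$ is the operator of Lemma 1. Integrating over $\theta_k$ alone shows that

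$$
\mathbb E(L_kg\mid\theta_{-k})=0.\tag{15}
$$

By (14), for all $j$ and $k$,

$$
\mathbb E(L_jg\;L_kg)=e_{jk}+\mathbb E(u_j^TQ_{jk}u_k),
$$

where

$$
e_{jk}=\mathbb E\big\|B_j^{-1/2}(\nabla^2_{jk}g)B_k^{-1/2}\big\|_F^2+I(j=k)\,\mathbb E(u_k^T\nabla^2f_k\,u_k)\ge0.
$$

Multiply by $w_jw_k$ and sum over $j$ and $k$. Since $Q\succeq0$ and every $e_{jk}\ge0$,

$$
\mathbb E(Lg)^2\ge\sum_kw_k^2e_{kk}\ge w_{\min}\sum_kw_ke_{kk}.
$$

Now use $Q_{kk}\preceq B_k$, and then (13), to obtain

$$
\begin{aligned}
\sum_kw_k\mathbb E(L_kg)^2
&=\sum_kw_ke_{kk}+\sum_kw_k\mathbb E(u_k^TQ_{kk}u_k)\\
&\le w_{\min}^{-1}\mathbb E(Lg)^2+\mathbb E(\nabla g^TM\nabla g)\\
&\le\{w_{\min}^{-1}+P_\pi(M)\}\,\mathbb E(Lg)^2.
\end{aligned}\tag{16}
$$

Let $\varphi\in L^2(\pi)$ be centred. By (15),

$$
\mathbb E(\varphi\,Lg)=\sum_kw_k\,\mathbb E\big[\{\varphi-\mathbb E(\varphi\mid\theta_{-k})\}L_kg\big].
$$

The Cauchy–Schwarz inequality and (16) give

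$$
\{\mathbb E(\varphi\,Lg)\}^2\le\mathcal E_w(\varphi)\,\{w_{\min}^{-1}+P_\pi(M)\}\,\mathbb E(Lg)^2.
$$

By Lemma 1 we may let $Lg\to\varphi$ in $L^2(\pi)$, which proves the claim. ∎

**Remark:** If every $Q_{kk}\succ0$, take $B_k=Q_{kk}$. Applying (F3) to the full conditionals gives $\tau(w)\ge P_\pi(M)$. For smooth $f_k$ and unit weights we therefore have $P_\pi(M)\le\tau\le P_\pi(M)+1$.

### B.2 The upper bound in (7)

For large $n$ put $f_{k,n}(x)=\inf_y\{f_k(y)+n\|x-y\|\}$. These functions are finite, convex and $n$-Lipschitz, and they increase pointwise to $f_k$. Let $U_n$ be (1) with $f_{k,n}$ in place of $f_k$.

Choose $z$ with $U(z)<\infty$. By (F1), there is a sphere centred at $z$ on which $U>U(z)+1$. The increasing open sets $\{U_n>U(z)+1\}$ cover this sphere, so one of them, with index $n_0$, contains it. Since $U_{n_0}(z)\le U(z)$, convexity shows that $U_{n_0}$ grows at least linearly.

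Mollify each $f_{k,n}$ at scale $n^{-2}$. The result is smooth and convex and differs from $f_{k,n}$ by at most $1/n$. This gives smooth posteriors $\pi_n$ of the form (1) with the same $Q$. Their unnormalized densities are dominated by a constant multiple of $e^{-U_{n_0}}$. Hence $\pi_n\to\pi$ in total variation, and their covariances converge to $\Sigma$.

Apply Lemma 2 and (12) to $\pi_n$ with $B_k=Q_{kk}+\epsilon I$. Letting $n\to\infty$ by (F4), and then $\epsilon\downarrow0$, gives $\tau(w)\le w_{\min}^{-1}+\psi_d\kappa(w)$.

### B.3 The remaining inequalities

Restricting to linear functions gives $\tau_L(w)\le\tau(w)$.

The matrix $\{(\Sigma^{-1})_{kk}\}^{-1}$ is the residual covariance of the best affine predictor of $\theta_k$ from $\theta_{-k}$. It therefore lies between $W_k$ and $\Sigma_{kk}$. The first comparison gives $\tau_G(w)\le\tau_L(w)$. The second, applied to vectors supported on block $k$, gives $\tau_G(w)\ge1/w_k$.

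Finally, (F3) gives $\Sigma^{-1}\succeq Q$. Thus $(\Sigma^{-1})_{kk}\succeq Q_{kk}$, and $\kappa(w)\le\tau_G(w)$. ∎

## Appendix C: Proof of Result 2

Write $F(\mu)=\mathbb E_\mu U-h(\mu)$, which is $\mathrm{KL}(\mu,\pi)$ up to a constant. The density $\pi$ minimizes $F$ among all densities, and $q$ minimizes it among products. Both are log-concave, so $\mathbb E_\pi U$ and $\mathbb E_qU$ are finite.

Let $\mu$ be either minimizer, and let $U(z)<\infty$. The map $\theta\mapsto(1-t)\theta+tz$ preserves the class over which $\mu$ is optimal. Convexity of $U$ then gives $0\le t\{U(z)-\mathbb E_\mu U\}-d\log(1-t)$. Dividing by $t$ and letting $t\downarrow0$ yields $\inf U\le\mathbb E_\mu U\le\inf U+d$. Therefore

$$
|\mathbb E_qU-\mathbb E_\pi U|\le d.\tag{17}
$$

### C.1 A transport inequality

For log-concave densities $\mu$ and $\nu$, let $T$ be the Knothe map from $\mu$ to $\nu$. Its component $T_i(x_1,\dots,x_i)$ is the increasing map that carries the conditional law $\mu(x_i\mid x_{<i})$ to $\nu(\,\cdot\mid T_{<i})$. On the interior of the support it is continuously differentiable in $x_i$, with

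$$
J_i:=\partial_iT_i=\frac{\mu(x_i\mid x_{<i})}{\nu(T_i\mid T_{<i})}>0.
$$

Let $\mu_t$ be the image of $\mu$ under $x\mapsto(1-t)x+tT(x)$. If $\mu$ and $\nu$ factorize over the same partition of the coordinates, then $T$ acts separately on each block, so $\mu_t$ factorizes too.

**Lemma 3** *Suppose $\mu$ has covariance $I_d$ and $\nu$ has covariance $\operatorname{diag}(s_i^2)$, with $s_1\ge\dots\ge s_d>0$. Suppose $\mathbb E_\mu U$ and $\mathbb E_\nu U$ are finite, and $F(\mu_t)\ge F(\mu)$ for $0<t<1$. Then*

$$
\sum_{i=1}^ds_i\le c_0\,(d+\mathbb E_\nu U-\mathbb E_\mu U).
$$

*Proof.* Changing variables one coordinate at a time gives

$$
h(\mu_t)=h(\mu)+\sum_i\mathbb E_\mu\log(1-t+tJ_i).
$$

By convexity of $U$ and the hypothesis,

$$
\sum_i\mathbb E_\mu\{t^{-1}\log(1-t+tJ_i)\}\le\mathbb E_\nu U-\mathbb E_\mu U.
$$

As $t\downarrow0$ the integrand increases to $J_i-1$. It is bounded below by $\log J_i$, which is integrable by (F1) and (F2). Monotone convergence gives

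$$
\sum_i\mathbb E_\mu J_i\le d+\mathbb E_\nu U-\mathbb E_\mu U.\tag{18}
$$

Let $a_i$ be the conditional entropy under $\nu$ of coordinate $i$ given the earlier coordinates. The corresponding entropy under $\mu$ is at most $h_0$, because that coordinate has variance one. Jensen's inequality gives

$$
\mathbb E_\mu J_i\ge\exp(\mathbb E_\mu\log J_i)\ge e^{a_i-h_0}.
$$

Put $b_i=\log(s_i/\mathcal L)$. Applying (6) to the marginal of $\nu$ on the first $m$ coordinates gives $\sum_{i\le m}(a_i-b_i)\ge0$ for every $m$. Since $e^{b_i}$ is positive and nonincreasing, convexity and summation by parts yield

$$
\sum_i(e^{a_i}-e^{b_i})\ge\sum_ie^{b_i}(a_i-b_i)\ge0.
$$

Thus $\sum_i\mathbb E_\mu J_i\ge\sum_is_i/c_0$, and (18) completes the proof. ∎

### C.2 Part (b)

Choose linear coordinates in which $\Sigma=I_d$ and $\Sigma_q$ is diagonal with nonincreasing entries. These entries are the $r_i^{-2}$. Since $\pi$ minimizes $F$ among all densities, Lemma 3 applies with $\mu=\pi$ and $\nu=q$. Together with (17), it gives (9).

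For scalar blocks put $C=\Sigma_q^{-1/2}\Sigma\Sigma_q^{-1/2}$. The marginal ratios are $C_{ii}^{1/2}$, and Jensen's inequality gives $\sum_iC_{ii}^{-1/2}\le\operatorname{tr}(C^{-1/2})=\sum_ir_i^{-1}$.

### C.3 Part (a)

By (1) and (3), the function $-\log q_k(\theta_k)-\theta_k^TQ_{kk}\theta_k/2$ is convex. Hence (F3) gives $Q_{kk}\preceq\mathbb V_q(\theta_k)^{-1}$, so $\kappa\le r_1^2$. The second inequality in (8) now follows from (7).

For the first inequality, put $\bar\theta=\mathbb E(\theta)$. Let $\nu$ be the product over $k$ of the laws under $\pi$ of $\bar\theta_k+\tau^{-1/2}(\theta_k-\bar\theta_k)$. It is log-concave by (F2). Since $\tau\ge1$, convexity and Jensen's inequality give $\mathbb E_\nu f_k\le\mathbb E_\pi f_k$. Also,

$$
\mathbb E_\nu(\theta^TQ\theta)=\bar\theta^TQ\bar\theta+\tau^{-1}\sum_k\operatorname{tr}(Q_{kk}\Sigma_{kk})\le\mathbb E_\pi(\theta^TQ\theta)+d,
$$

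because the sum of traces is at most $d\kappa\le d\tau$. With (17) this gives $\mathbb E_\nu U-\mathbb E_qU\le3d/2$.

Change coordinates linearly within each block so that $\Sigma_q=I_d$ and every diagonal block of $\Sigma$ is a diagonal matrix. Let $v_1\ge\dots\ge v_d$ be the diagonal entries of $\Sigma$, after reordering the coordinates. Then $\nu$ has covariance $\operatorname{diag}(v_i/\tau)$.

Both $q$ and $\nu$ factorize over the blocks, so the interpolating densities are admissible for MFVB. Lemma 3 with $\mu=q$ gives

$$
\sum_iv_i^{1/2}\le\tfrac52c_0\,d\,\tau^{1/2}.
$$

For scalar blocks the $v_i^{1/2}$ are the marginal ratios. In general $\sum_ir_i=\operatorname{tr}(\Sigma^{1/2})\le\sum_iv_i^{1/2}$, by concavity of the square root. ∎

## Appendix D: Proof of Result 3

Write $x=\theta_1$ and $y=\theta_2$. Let

$$
\Psi(\eta)=\log\int e^{\eta^Ty-f_2(y)}dy,\qquad\Lambda(x)=\Psi(A^Tx).
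$$

By (F1), the set $H$ on which $\Psi$ is finite is open, and it contains $A^Tx$ whenever $f_1(x)<\infty$. The full conditional of $y$ is

$$
p(y\mid x)=\exp\{x^TAy-f_2(y)-\Lambda(x)\}.\tag{19}
$$

Its Fisher information about $x$ is $\nabla^2\Lambda(x)$.

### D.1 A uniform bound on the missing information

**Lemma 4** *Let $B$ be $W_1^{-1}$ or $\mathbb V_q(\theta_1)^{-1}$. In the Gaussian coupled case $B$ may also be $(\Sigma^{-1})_{11}$. Then $\Lambda$ is finite on $\mathbb R^{d_1}$ and $\nabla^2\Lambda\preceq B$ everywhere.*

*Proof.* Fix $\eta\in H$ and put $N=A\nabla^2\Psi(\eta)A^T$. Let $x_0$ be an interior point of the domain of $f_1$. The function $U(x,y)-(\eta-A^Tx_0)^Ty$ is convex. Integrating out $y$, (F2) shows that

$$
x\mapsto f_1(x)-\Psi\{\eta+A^T(x-x_0)\}
$$

is convex near $x_0$. The Hessian of the subtracted term at $x_0$ is $N$. Hence, for each $\epsilon>0$, the function $f_1(x)-x^T(N-\epsilon I)x/2$ is convex near $x_0$. The point $x_0$ is arbitrary and convexity is a local property. It follows that $f_1(x)-x^TNx/2$ is convex on the interior of its domain.

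By (F3), the covariance $C$ of any normalizable linear tilt of $e^{-f_1}$ satisfies $C^{-1}\succeq N$. Equivalently, $N^{1/2}CN^{1/2}\preceq I$. The factor $q_1$ is such a tilt, and so is every full conditional of $x$. The last inequality is linear in $C$, so it can be averaged over $y$. This gives $N\preceq B$ for the first two choices of $B$.

In the Gaussian coupled case $A=-Q_{12}$, and (F3) gives $\{\nabla^2\Psi(\eta)\}^{-1}\succeq Q_{22}$. Replacing $Q_{22}$ by this larger matrix keeps $Q$ positive semidefinite. Taking a Schur complement gives $N\preceq Q_{11}\preceq(\Sigma^{-1})_{11}$.

We have shown that $\nabla^2\Lambda\preceq B$ on the nonempty open convex set where $\Lambda$ is finite. If this set had a boundary point, $\Lambda$ would stay bounded above along a segment approaching it. Fatou's lemma would then make $\Lambda$ finite at that point, contradicting openness. ∎

### D.2 From missing information to the convergence rate

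The next argument is a version of the proof of the van Trees inequality (Gill and Levit, 1995).

**Lemma 5** *Let $x$ have a smooth positive density $\mu$ on $\mathbb R^{d_1}$, and let $y\mid x$ follow (19), with $\nabla^2\Lambda\preceq B$ everywhere and $B\succ0$. For this joint law, $1/(1-\rho)\le1+P_\mu(B^{-1})$.*

*Proof.* Expectations here refer to this joint law. Let $L$ be the operator of Lemma 1 with $M=B^{-1}$. For $g\in C_c^\infty(\mathbb R^{d_1})$ put $u=B^{-1}\nabla g$ and

$$
v(x,y)=\frac{\operatorname{div}_x\{u(x)\mu(x)p(y\mid x)\}}{\mu(x)p(y\mid x)}=Lg(x)+u(x)^T\{Ay-\nabla\Lambda(x)\}.
$$

The first expression shows that $\mathbb E(v\mid y)=0$. The second shows that $\mathbb E(v\mid x)=Lg$ and, using (13), that

$$
\mathbb E(v^2)=\mathbb E(Lg)^2+\mathbb E(u^T\nabla^2\Lambda\,u)\le\{1+P_\mu(B^{-1})\}\,\mathbb E(Lg)^2.
$$

For centred $\varphi(x)$ we have $\mathbb E(\varphi\,Lg)=\mathbb E(\varphi v)=\mathbb E[\{\varphi-\mathbb E(\varphi\mid y)\}v]$. Apply the Cauchy–Schwarz inequality and let $Lg\to\varphi$. ∎

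To prove Result 3, convolve the marginal posterior of $x$ with $N(0,\epsilon I)$. The result is smooth, positive and log-concave, with covariance $\Sigma_{11}+\epsilon I$. Combine it with (19), which is defined for all $x$ by Lemma 4. These joint laws converge to $\pi$ in total variation as $\epsilon\downarrow0$. Lemma 5, (12) and (F4) give

$$
\frac1{1-\rho}\le1+\psi_{d_1}\lambda_{\max}(B\Sigma_{11})
$$

for each $B$ in Lemma 4. These are the three upper bounds, since $\lambda_{\max}\{(\Sigma^{-1})_{11}\Sigma_{11}\}=1/(1-c^2)$ when $c$ is the first canonical correlation. The lower bounds follow from $c^2\le\gamma\le\rho$. ∎

## Appendix E: Proof of Result 5

### E.1 Part (a)

Let $x$ have a log-concave density $\mu$ on $\mathbb R^m$ with covariance $I$, and let $y\mid x\sim N(x,tI)$. This law is Gaussian coupled, with both diagonal blocks of $Q$ equal to $I/t$.

Take $\theta_1=y$. Then $1/(1-\gamma)=(1+t)/t$. For $g\in C_c^\infty$, (F3) gives $\mathbb E[\mathbb V\{g(y)\mid x\}]\le t\,\mathbb E\|\nabla g(y)\|^2$. Hence

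$$
\liminf_{t\downarrow0}\frac t{1-\rho}\ge P_\mu(I).
$$

The supremum of $P_\mu(I)$ over $\mu$ is $\psi_m$, which proves the first claim.

For $\varphi=g\{(x+y)/2\}$, (F3) gives $\mathcal E(\varphi)\le(t/2)\,\mathbb E\|\nabla g\{(x+y)/2\}\|^2$. Thus $\liminf_{t\downarrow0}t\tau\ge2P_\mu(I)$. On the other hand, $\tau_G=\{1-(1+t)^{-1/2}\}^{-1}\sim2/t$. Together with Result 1 this proves the second claim.

### E.2 Part (b)

Let $\pi$ be uniform on the unit ball in $\mathbb R^m\times\mathbb R^m$. Then $\Sigma=I/(2m+2)$ and both conditional means vanish, so $\tau_G=\tau_L=1$.

A product distribution supported in this ball is supported in a product of centred balls whose squared radii sum to one. Maximizing entropy shows that each $q_k$ is uniform on the ball of radius $2^{-1/2}$. Hence $r_1^2=(m+2)/(m+1)$.

Put $c=m/(m+2)$. We have $\mathbb E(\|\theta_1\|^2\mid\theta_2)=c(1-\|\theta_2\|^2)$, and symmetrically. For $\varphi=\|\theta_1\|^2-\|\theta_2\|^2$ it follows that $\mathbb E(\varphi\mid\theta_1)+\mathbb E(\varphi\mid\theta_2)=(1+c)\varphi$. Therefore $\mathcal E(\varphi)=(1-c)\mathbb V(\varphi)$, and $\tau\ge(m+2)/2$.

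### E.3 Part (c)

The upper bound is Result 2(b). For the lower bound, let $0<\epsilon<1$ and let $\pi$ be uniform on

$$
\Big\{\theta:\ |\theta_1|+\max_{i\ge2}|\theta_i|\le1,\quad\Big|\sum_{i\ge2}\theta_i\Big|\le\epsilon\Big\}.
$$

The convex hull of a product set is a box. Hence $q$ is uniform on an inscribed axis-parallel box of maximal volume.

Let $s_i$ be the half-widths of this box, and put $s=\epsilon/(d-1)$. The second constraint gives $\sum_{i\ge2}s_i\le\epsilon$, so $\prod_{i\ge2}s_i\le s^{d-1}$. The centred box with half-widths $(1-s,s,\dots,s)$ is feasible. Thus $s_1\ge1-s$, and $\mathbb V_q(\theta_1)\to1/3$ as $\epsilon\downarrow0$.

The volume of the section at $\theta_1$, divided by $\epsilon$, converges boundedly to a positive constant times $(1-|\theta_1|)^{d-2}$ on $(-1,1)$. So $|\theta_1|$ converges in law to $\mathrm{Beta}(1,d-1)$, and $\mathbb V(\theta_1)\to2/\{d(d+1)\}$. The ratio of variances tends to $d(d+1)/6$.

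### E.4 Part (d)

Let $\mu_0\approx0.564$ be the mean of the density $2\phi\Phi$, and put $\zeta_1=\phi/\Phi$. Consider probit regression with prior $\beta\sim N(0,I_m)$ and $m+1$ successes. The linear predictors are $\beta_1,\dots,\beta_m$ and

$$
T=m^{-1/2}\sum_{i=1}^m(\beta_i-\mu_0).
$$

With blocks $\beta$ and $a$ as in Section 5, the posterior is Gaussian coupled and $d=2m+1$.

Here $\nabla^2\Lambda\preceq Z^TZ\preceq2I$. The marginal posterior of $\beta$ is smooth and satisfies (F3) with $B=I$. Lemma 5 therefore gives $1/(1-\rho)\le3$. On centred functions the sum of the two conditional expectation operators has norm at most $1+\sqrt\rho$. Hence $\tau\le1/(1-\sqrt\rho)\le6$.

By (3), $q(a_i)$ is a unit variance normal density truncated to $[0,\infty)$, whose location is the $i$th linear predictor evaluated at $\mathbb E_q(\beta)$. Substituting its mean into the update for $q(\beta)$ shows that $\mathbb E_q(\beta)$ is the unique stationary point of the marginal log posterior of $\beta$. By symmetry it equals $b_m\mathbf 1$, where $b_m$ is the zero of the decreasing function

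$$
b\mapsto-b+\zeta_1(b)+m^{-1/2}\zeta_1\{\sqrt m\,(b-\mu_0)\}.
$$

At $b=0.55$ this converges to $-0.55+\zeta_1(0.55)+(\mu_0-0.55)$, which is negative because $\zeta_1(0.55)<0.49$. So $b_m<0.55$ for large $m$. Then $q(a_{m+1})\propto\exp(-ta_{m+1}-a_{m+1}^2/2)$ on $[0,\infty)$, with $t\ge0.01\sqrt m$. Comparison with the exponential distribution gives $\mathbb V_q(a_{m+1})\le2/t^2=O(1/m)$.

Under the posterior, $\beta$ has density proportional to $\Phi(T)\prod_i2\phi(\beta_i)\Phi(\beta_i)$. By the central limit theorem, $T$ converges in law to a centred normal distribution reweighted by $\Phi$. The function $\mathbb V(a_{m+1}\mid T)$ is continuous, positive and bounded. Hence $\mathbb V(a_{m+1})\ge\mathbb E\{\mathbb V(a_{m+1}\mid T)\}$ stays bounded away from zero, and $r_1^2\ge cd$ for all large $m$. ∎
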